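# ADAPTING TO UNKNOWN SMOOTHNESS IN COVERABLE MDPS WITH TESTED CONFIDENCE BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-parametric reinforcement learning (RL) algorithms are tuned to the smoothness of the transitions, which is rarely known. This paper determines when that knowledge is unnecessary. We study episodic Markov decision processes (MDPs) with finitely many actions, known rewards, a fixed initial state and bounded coverability. Given nested linear spaces, let $\epsilon(d)$ be the unknown uniform error with which the space of dimension $d$ approximates the Bellman backups. If $\epsilon(d)=O(d^{-1/4})$, our algorithm has regret $\tilde{\mathcal O}(\min_d\{\sqrt{dN}+N\epsilon(d)\})$ over $N$ episodes, up to factors polynomial in the horizon and the coverability. For transitions that are $\alpha$-Hölder in a $p$-dimensional state, it therefore attains the minimax rate $N^{(\alpha+p)/(2\alpha+p)}$, up to logarithms, for all $\alpha\ge p/4$ at once. We prove that the threshold $p/4$ cannot be lowered. The algorithm explores with a confidence ball whose center is tested on held-out episodes. The results are statistical, and the algorithm is not computationally efficient.

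## 1 INTRODUCTION

Reinforcement learning on a continuous state space relies on regularity of the environment. A common form of regularity places the transitions in a smoothness class or a reproducing kernel Hilbert space (RKHS). The agent keeps a confidence ball around its estimate and acts optimistically within that ball.

The radius of the ball depends on the assumed smoothness. If the agent assumes too little, it explores too much. If it assumes too much, the ball misses the truth and the regret can be linear. In regression, cross-validation resolves this difficulty at almost no cost. For confidence balls there is a real obstruction: a ball that is valid for rough functions cannot shrink at the optimal rate on very smooth ones (Li, 1989; Cai & Low, 2006; Robins & van der Vaart, 2006).

Our starting point is the RKHS-embedding model of Anonymous (n.d.). That work seeks an algorithm that needs no choice of parametric family and succeeds whenever the transition is smooth enough. It states a regret bound of order $\sqrt T$ under a regularity condition, and asks whether the condition can be relaxed. The condition bounds a compact integral operator from below, so it can hold only in finite dimension. In infinite dimension the best rate depends on the smoothness. The goal of that work then becomes the following question.

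*Can one algorithm attain the best regret for every smoothness level, without being told the level?*

We answer this question for finite-action MDPs with bounded coverability. Coverability requires one distribution, unknown to the agent, to dominate the occupancy measures of all policies. It holds in the finite-action RKHS-embedding model. It does not imply mixing, and random actions may need exponentially many episodes to reach the rewarding states. For Hölder transitions on $[0,1]^p$, we show that adaptation over all smoothness levels $\alpha\ge\alpha_0$ is possible exactly when $\alpha_0\ge p/4$.

The positive result rests on the observation that a confidence ball need not stay valid for the whole run. An estimate can be *tested* against a $d$-dimensional alternative with about $\sqrt d$ times fewer samples than are needed to *learn* that alternative. A ball that starts wide and shrinks quickly therefore stays valid until a policy with the optimal error rate has been found. From then on, the agent only has to avoid doing worse than that policy.

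The threshold comes from a feature of MDPs. A contextual bandit sees its contexts whatever it does. In an MDP, the states behind a costly action are seen only by paying for that action. The test must then work with an unknown and possibly very uneven state distribution, and below $p/4$ this has a polynomial price.

**Contributions.**

- **Model.** We work under coverability and a weak approximation condition, which holds in the finite-action RKHS-embedding model with bounded, Hölder-continuous kernels. We need no lower bound on eigenvalues or densities, no gap between models and no self-similarity.
- **Method.** The algorithm, TCB-RL, combines a shrinking confidence ball, a multiscale test of its center, and replay of earlier policies.
- **Theory.** We prove an oracle inequality for the regret (Theorem 1) and derive adaptive rates for Hölder and RKHS transitions (Corollaries 1 and 2). A lower bound (Theorem 2) shows that the threshold $p/4$ is sharp.

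### 1.1 Related Literature

For kernel and smooth MDPs, regret bounds are given by Yang & Wang (2020), Yang et al. (2020) and Maran et al. (2024). Hu & Simchi-Levi (2026) determine the minimax rate for Sobolev kernels with continuous actions. These algorithms take the kernel or the smoothness as input.

For model selection, general-purpose methods turn a base guarantee $\sqrt{dN}$ into $d\sqrt N$ (Agarwal et al., 2017; Pacchiano et al., 2020), or pay a term of order $N^{2/3}$ (Lee et al., 2021). Better bounds are known under additional conditions relating the models (Ghosh et al., 2021; Krishnamurthy et al., 2024). The closest idea to ours is due to Foster et al. (2019). They use a test with $\sqrt d$ sample complexity, in the spirit of Kong & Valiant (2018), to obtain regret $d^{1/3}N^{2/3}$ in linear contextual bandits under an eigenvalue condition. We know of no earlier algorithm for MDPs that is minimax over a range of smoothness levels under coverability alone.

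Adaptation without cost is impossible in several neighboring problems. These include bandits with many or continuous arms (Locatelli & Carpentier, 2018; Hadiji, 2019; Zhu & Nowak, 2022), arbitrary policy classes (Marinov & Zimmert, 2021), and contextual bandits under a margin condition (Gur et al., 2022). Those results do not conflict with ours. Our bound grows with the coverability, our models are linear spaces, and we do not seek margin-dependent rates.

Several ingredients are borrowed. Optimism over a set of value functions follows Jin et al. (2021). Coverability and Lemma 6 are due to Xie et al. (2023). Exploring most at the start and carrying a mixture of past plays forward appears in Hadiji (2019). Returning to a certified earlier policy appears in Krishnamurthy et al. (2021). Our lower bound adapts the heavy-and-light construction of distribution testing (Chan et al., 2014; Diakonikolas & Kane, 2016).

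## 2 BACKGROUND AND PROBLEM SET-UP

Section 2.1 fixes the protocol, Section 2.2 states the model, and Section 2.3 introduces the multiscale representation used by the algorithm.

### 2.1 Problem Formulation

An MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and an initial state $s_0$. The rewards $r_h(s,a)\in[0,1]$ are known. The transitions $P_1,\dots,P_{H-1}$ are unknown. We write $z=(s,a)$ and
$$P_hV(z)=\mathbb E_{s'\sim P_h(\cdot|z)}V(s').$$

A policy is a deterministic Markov policy, or a finite mixture of these whose component is drawn at the start of each episode. Let $V_h^\pi$ and $V_h^*$ be the value functions. We abbreviate $V^\pi=V_1^\pi(s_0)$ and $V^*=V_1^*(s_0)$. Let $\rho_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$.

**Definition 1.** An algorithm that plays $\pi^{(1)},\dots,\pi^{(N)}$ over $T=NH$ steps has
$$\mathrm{Regret}(T)=\mathbb E\sum_{n=1}^N\big(V^*-V^{\pi^{(n)}}\big).$$

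The number $N$ is known. We put $\iota=\log(8NH)$, and $\tilde{\mathcal O}$ hides powers of $\iota$. The letter $c$ denotes an absolute constant that may change from line to line.

### 2.2 MDP Model with Unknown Smoothness

**Assumption 1.** *(Coverability). For each $h<H$ there is a probability measure $\nu_h$ such that $\rho_h^\pi\le C\nu_h$ for every policy $\pi$.*

The agent knows neither $C$ nor $\nu_h$. If $\mathcal S=[0,1]^p$ and the transition densities are at most $b$, then $C\le b|\mathcal A|$.

The agent is given linear spaces $F_1\subseteq F_2\subseteq\cdots$ of bounded measurable functions on $\mathcal S\times\mathcal A$, with $\dim F_d\le d$. The smoothness of the MDP is described by the unknown nonincreasing sequence
$$\epsilon(d)=\max_{h<H}\ \sup_{\|V\|_\infty\le1}\ \min_{w\in F_d}\|P_hV-w\|_\infty\ \le 1 .$$

**Assumption 2.** *(Minimal regularity). For a given integer $D_0\ge1$, we have $\epsilon(d)\le(D_0/d)^{1/4}$ for all $d$.*

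**Remark.** The true errors may decay much faster, and the algorithm must discover this by itself. If $\epsilon(d)=O(d^{-1/4})$ with an unknown constant, then $D_0=\lceil\iota\rceil$ is valid for all large $N$.

### 2.3 Chains of Approximants

Here, in Sections 3.1 and 3.2, and in Appendix A, rewards are divided by $H$, so that all returns lie in $[0,1]$.

Let $\mathcal G_d$ be a maximal $1/N$-separated subset of $\{w\in F_d:\|w\|_\infty\le2\}$, in the supremum norm, that contains $0$. A volume comparison gives $\log|\mathcal G_d|\le d\iota$. If $\|V\|_\infty\le1$, some element of $\mathcal G_d$ is within $\epsilon(d)+1/N$ of $P_hV$.

For a function $w$ on $\mathcal S\times\mathcal A$, let $V_h[w](s)$ be $\max_a\{r_h(s,a)+w(s,a)\}$ clipped to $[0,1]$. The map $w\mapsto V_h[w]$ is 1-Lipschitz in the supremum norm.

**Definition 2.** *(Chain).* Fix integers $D\ge D_0$ and $K\ge0$, and put $d_k=16^kD$. A chain is a tuple $\mathbf w=(w_0,\dots,w_K)$ with
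$$w_k\in\mathcal G_{d_k},\qquad \|w_k-w_{k-1}\|_\infty\le5\cdot2^{-k}\quad(k\ge1).$$
Its *end* is $w_K$. Its *increments at stage $h$* are $v_0=V_h[w_0]$ and $v_k=V_h[w_k]-V_h[w_{k-1}]$ for $k\ge1$.

The increments sum to $V_h[w_K]$. Let $\mathcal V_{h,k}$ be the set of $k$-th increments of all chains. Then
$$\epsilon(d_k)\le2^{-k},\qquad\log|\mathcal V_{h,k}|\le2d_k\iota,\qquad\|v\|_\infty\le\min\{1,5\cdot2^{-k}\}\quad(v\in\mathcal V_{h,k}).\tag{1}$$

## 3 RL EXPLORATION WITH TESTED CONFIDENCE BALLS

The algorithm runs in phases with working dimensions $D=D_0,2D_0,4D_0,\dots$. Each phase starts with no data. In round $t$ of a phase, one policy $\pi_t$ is played twice. The *training* episode gives pairs $z_{t,h}=(s_{t,h},a_{t,h})$ and a return $R_t$. The *holdout* episode gives pairs $z'_{t,h}=(s'_{t,h},a'_{t,h})$. Holdout episodes are used only to decide when the phase ends.

Round $t$ uses chains of depth $K$ and a radius parameter $\beta_t$, where
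$$K=\lceil\log_4(N/t)\rceil,\qquad\beta_t=4^KD\in[DN/t,\ 4DN/t].$$
Note that $d_K=\beta_t^2/D$. Let $\bar K=\lceil\log_4N\rceil$, so that $K\le\bar K\le\iota-1$. For fixed $t$ and $h$, write
$$\|w\|_{\rm tr}^2=\sum_{i<t}w(z_{i,h})^2,\qquad\|w\|_{\rm ho}^2=\sum_{i<t}w(z'_{i,h})^2,\qquad\|w\|_{\rm pop}^2=\sum_{i<t}\int w^2\,d\rho_h^{\pi_i}.$$

### 3.1 Estimating and Testing the Transition

For $h<H$ and $v\in\mathcal V_{h+1,k}$, we estimate $P_hv$ by least squares in the working dimension:
$$\hat u_h(v)\in\arg\min_{u\in\mathcal G_D}\sum_{i<t}\big(u(z_{i,h})-v(s_{i,h+1})\big)^2.$$
For a chain $\mathbf w$ with increments $v_0,\dots,v_K$ at stage $h+1$, set $\widehat P_h\mathbf w=\sum_k\hat u_h(v_k)$. This estimates $P_hV_{h+1}[w_K]$.

We test these estimates against each dimension $d_j$ with $K\le j\le\bar K$. Start from $I_j=\{1,\dots,t-1\}$. For $k=j,j-1,\dots,0$, let $\Pi_k$ be the orthogonal projection of $\mathbb R^{t-1}$ onto
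$$\big\{\big(w(z'_{i,h})\mathbf 1\{i\in I_k\}\big)_{i<t}:\ w\in F_{d_k}\big\},$$
and let $I_{k-1}=\{i\in I_k:(\Pi_k)_{ii}>1/2\}$. Define
$$G_j=\sum_{k=0}^j(\Pi_k-\operatorname{diag}\Pi_k).$$
Removing the diagonal removes the unknown noise variances. It also removes the signal at points of high leverage, so those points are passed to a coarser space.

For $v\in\mathcal V_{h+1,k}$, let $e_i=v(s'_{i,h+1})-\hat u_h(v)(z'_{i,h})$. The test *rejects* if, for some $h<H$, some $k\le K\le j\le\bar K$ and some $v\in\mathcal V_{h+1,k}$,
$$e^\top G_je>c_1\iota^3\,4^jD.\tag{2}$$
The quantity $4^jD=\sqrt{Dd_j}$ grows only as the square root of the dimension being tested.

### 3.2 Upper Confidence RL with Replay

Consider tuples of chains $(\mathbf w_1,\dots,\mathbf w_H)$ with $\mathbf w_H=0$, and write $f_h$ for the end of $\mathbf w_h$. The confidence ball is
$$B_t=\Big\{(\mathbf w_1,\dots,\mathbf w_H):\ \|f_h-\widehat P_h\mathbf w_{h+1}\|_{\rm tr}^2\le c_2\iota^5\beta_t\ \text{ for all }h<H\Big\}.\tag{3}$$
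The agent compares an optimistic value with a value that it has already secured:
$$\overline V_t=\max_{B_t}V_1[f_1](s_0),\qquad\underline V_t=\max_{1\le m<t}\Big\{\frac1m\sum_{i\le m}R_i-3\sqrt{\iota/m}\Big\}.\tag{4}$$
An empty maximum equals $-\infty$, and ties are broken by fixed rules.

**Algorithm 1: Reinforcement Learning with Tested Confidence Balls (TCB-RL)**

*Input:* the spaces $(F_d)$, the integer $D_0$ and the number of episodes $N$.

*Initialize:* $D=D_0$ and $t=1$. Repeat the following until $N$ episodes have been played.

1. If the test (2) rejects, double $D$, discard all data and set $t=1$.
2. Compute $\overline V_t$ and $\underline V_t$ from (3) and (4).
3. If $\overline V_t\ge\underline V_t$, let $\pi_t$ be greedy with respect to $r_h+f_h$ for the maximizing tuple. Otherwise let $\pi_t$ be the uniform mixture of $\pi_1,\dots,\pi_m$ for the maximizing $m$.
4. Play a training episode and a holdout episode with $\pi_t$, and increase $t$ by one.

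At $t=1$ the test does not reject and the ball contains every tuple, so each step is well defined.

**Remark.** All searches are over finite sets, but these sets are exponentially large.

### 3.3 Regret Bounds

Let $d_*=\min\{d\ge D_0:\ N\epsilon(d)^2\le d\}$. An agent who knew $\epsilon(\cdot)$ would choose this dimension to balance bias and variance.

**Theorem 1.** *There are absolute constants $c_1,c_2$ such that, in the setting of Section 2.1 and under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le c\,\iota^5H^2\sqrt{CNd_*}.$$
*In particular,*
$$\mathrm{Regret}(T)\le c\,\iota^5H^2\sqrt C\ \min_{d\ge1}\Big\{\sqrt{(d+D_0)N}+N\epsilon(d)\Big\}.$$

**Remark.** The approximation error is not multiplied by any power of $d$. We do not claim that the dependence on $H$ and $C$ is optimal.

**Proof sketch.** (a) The test does not reject once $D\ge d_*$, so every phase has $D<2d_*$. (b) Until round $t_0\approx N\sqrt{D/d_*}$, the ball contains a close approximation of the truth unless the test rejects. The regret of these rounds is of order $\sqrt{DN}$. (c) Their average regret is therefore of order $\sqrt{DN}/t_0\approx\sqrt{d_*/N}$, whatever the value of $D$. After round $t_0$ the ball may lose the truth, but replay preserves this accuracy. The full proof is in Appendix A.

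### 3.4 TCB-RL for Hölder and RKHS Transitions

Let $\mathcal S=[0,1]^p$. Write $\mathcal P(\alpha,L,C)$ for the MDPs that satisfy Assumption 1 and
$$\|P_hV(\cdot,a)\|_{C^\alpha}\le L\|V\|_\infty\quad\text{for all }h<H,\ a\in\mathcal A\text{ and bounded measurable }V.$$
The $C^\alpha$ norm bounds the derivatives of order at most $\lceil\alpha\rceil-1$, and the Hölder constants of order $\alpha-\lceil\alpha\rceil+1$ of the highest ones. No smoothness is required of the rewards or in the next state.

**Corollary 1.** *There are spaces $(F_d)$ and an integer $D_0$, independent of $\alpha$, $L$ and $C$, with the following property. For every $\alpha\ge p/4$ and every MDP in $\mathcal P(\alpha,L,C)$, Algorithm 1 has*
$$\mathrm{Regret}(T)\le\tilde{\mathcal O}\Big(H^2\sqrt{C|\mathcal A|}\ N^{\frac{\alpha+p}{2\alpha+p}}\Big),$$
*where the constant depends only on $\alpha$, $p$ and $L$.*

Next let $\mathcal K_1$ be a kernel on $[0,1]^p\times\mathcal A$ with $\mathcal K_1(z,z)\le1$ and RKHS $\mathcal H_1$. Suppose that its feature map is Hölder continuous in the state. Let $\mathcal Lg=\int\mathcal K_1(\cdot,z)g(z)\,\mu(dz)$, where $\mu$ is the uniform probability measure.

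**Corollary 2.** *There are spaces $(F_d)$, depending only on $\mathcal K_1$, with the following property. Suppose Assumption 1 holds. Suppose also that, for some unknown $\theta\ge0$ and $R$, each backup $P_hV$ equals $\mathcal L^\theta g$ with $\|g\|_{\mathcal H_1}\le R\|V\|_\infty$. Then Algorithm 1 with $D_0=\lceil\iota\rceil$ has*
$$\mathrm{Regret}(T)\le\tilde{\mathcal O}\Big(H^2\sqrt C\ N^{\frac{2\theta+3}{4\theta+4}}\Big),$$
*where the constant depends on $\theta$, $R$, $p$, $|\mathcal A|$ and $\mathcal K_1$.*

**Remark.** In the RKHS-embedding model of Anonymous (n.d.), the transition density is $P(\tilde s|\cdot)=\mathcal LM^*(\cdot,\tilde s)$ for a core $M^*\in\mathcal H_1\otimes\mathcal H_2$. If the kernel of $\mathcal H_2$ is bounded by one, then $\|M^*(\cdot,\tilde s)\|_{\mathcal H_1}\le\|M^*\|$. With finitely many actions, Corollary 2 thus applies with $\theta=1$, $R=\|M^*\|$ and $C\le|\mathcal A|\|M^*\|$. It gives the rate $N^{5/8}$ without any lower bound on eigenvalues. The same algorithm approaches $\sqrt N$ as the core becomes smoother.

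## 4 LOWER BOUNDS

Part (a) below is the standard minimax bound, as in Rigollet & Zeevi (2010). Part (b) shows where adaptation fails.

**Theorem 2.** *Let $H=3$, $|\mathcal A|=2$, $\alpha>0$ and $\gamma=\alpha/(2\alpha+p)$.*

*(a) Every algorithm has regret at least $c(\alpha,p)N^{1-\gamma}$ on some MDP in $\mathcal P(\alpha,2,4)$, where $c(\alpha,p)>0$.*

*(b) If $\alpha<p/4$, there is $\tau>0$ such that, for all large $N$, every algorithm suffers at least one of the following:*

- *regret at least $N^{1-\gamma+\tau}$ on some MDP in $\mathcal P(\alpha,2,4)$;*
- *regret at least $N^{1/2+\tau}$ on some MDP that lies in $\mathcal P(\alpha',2,4)$ for every $\alpha'>0$.*

The proof is in Appendix C. Since $(\alpha'+p)/(2\alpha'+p)\to1/2$ as $\alpha'\to\infty$, Theorem 2 and Corollary 1 give the exact threshold.

**Corollary 3.** *Let $H=3$, $|\mathcal A|=2$ and $\alpha_0>0$. A single algorithm with regret $\tilde{\mathcal O}(N^{(\alpha+p)/(2\alpha+p)})$ on $\mathcal P(\alpha,2,4)$ for every $\alpha\ge\alpha_0$ exists if and only if $\alpha_0\ge p/4$.*

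**Remark.** It follows that Theorem 1 fails, for every algorithm, if the exponent $1/4$ in Assumption 2 is replaced by a smaller one. The hard instances have discrete next-state distributions. They do not determine the threshold for the smaller class with bounded transition densities.

## 5 SUMMARY

For finite-action episodic MDPs with known rewards, a fixed initial state and bounded coverability, TCB-RL matches the best trade-off between dimension and approximation error. It requires only that the error decay at least as fast as $d^{-1/4}$. For Hölder transitions this gives minimax regret, up to logarithms, for all $\alpha\ge p/4$ at once, and the range cannot be extended downward. It remains open whether the guarantee can be attained in polynomial time, and what the exact price of adaptation is below $p/4$.

## REFERENCES

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.

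Anonymous. Exploring the state and action space in reinforcement learning with infinite-dimensional confidence balls. Manuscript under double-blind review, n.d.

T. Cai and M. Low. Adaptive confidence balls. *Annals of Statistics*, 34, 2006.

B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94, 1988.

S. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

D. Foster, A. Krishnamurthy, and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019.

A. Ghosh, S. R. Chowdhury, and K. Ramchandran. Model selection for generic reinforcement learning. arXiv:2107.05849, 2021.

Y. Gur, A. Momeni, and S. Wager. Smoothness-adaptive contextual bandits. *Operations Research*, 70, 2022.

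H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

H. Hu and D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.

C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

S. K. Krishnamurthy, V. Hadad, and S. Athey. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.

S. K. Krishnamurthy, A. Propp, and S. Athey. Towards costless model selection in contextual bandits: A bias-variance perspective. *AISTATS*, 2024.

J. Lee, A. Pacchiano, V. Muthukumar, W. Kong, and E. Brunskill. Online model selection for reinforcement learning with function approximation. *AISTATS*, 2021.

K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1989.

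A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

D. Maran, A. M. Metelli, M. Papini, and M. Restelli. Local linearity: The key for no-regret reinforcement learning in continuous MDPs. *NeurIPS*, 2024.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

A. Pacchiano, C. Dann, C. Gentile, and P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.

P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 2006.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

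T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

L. Yang and M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.

Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.

Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022.

## A PROOF OF THEOREM 1

We may assume $N\ge4$, $C\le N$ and $d_*\le N$, since otherwise the bound is trivial.

Fix a phase, and imagine that it continues for $N$ rounds regardless of the test. The actual phase is an initial segment of this process. The policies of the extended process are functions of the training episodes alone. Hence, given all training episodes, the holdout episodes are independent.

### A.1 The test matrix

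We identify a function with the vector of its values at the holdout points.

**Lemma 1.** *We have $\|G_j\|_{\rm op}\le\iota$ and $\|G_j\|_F\le2\cdot4^j\sqrt D$. If $g=P_hv-u$ with $\|v\|_\infty\le1$ and $u\in\mathcal G_D$, then*
$$\|g\|_{\rm ho}^2\le2g^\top G_jg+2t\,\epsilon(d_j)^2+40\cdot4^jD.$$

*Proof.* Each matrix $\Pi_k-\operatorname{diag}\Pi_k$ has operator norm at most $1$ and Frobenius norm at most $\sqrt{d_k}$. This gives the first two claims. Since $\operatorname{tr}\Pi_k\le d_k$, we also have $|I_{k-1}|\le2d_k$.

Let $g_k$ be $g$ with its entries outside $I_k$ set to zero. Because $u\in F_D\subseteq F_{d_k}$, we have $\|g_k-\Pi_kg_k\|^2\le|I_k|\epsilon(d_k)^2$. Therefore
$$\begin{aligned}g^\top(\Pi_k-\operatorname{diag}\Pi_k)g&=\sum_{i\in I_k}\big(1-(\Pi_k)_{ii}\big)g(z'_{i,h})^2-\|g_k-\Pi_kg_k\|^2\\&\ge\frac12\sum_{i\in I_k\setminus I_{k-1}}g(z'_{i,h})^2-|I_k|\epsilon(d_k)^2.\end{aligned}$$
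Sum over $k=0,\dots,j$. For $k=j$ the last term is at most $t\epsilon(d_j)^2$. For $k<j$ it is at most $2d_{k+1}4^{-k}=32\cdot4^kD$ by (1), and these terms total at most $11\cdot4^jD$. The remaining set $I_{-1}$ has at most $2D$ points and $|g|\le3$, so it contributes at most $18D$ to $\|g\|_{\rm ho}^2$. ∎

### A.2 Concentration

Each tail bound below fails with probability at most $ce^{-x}$. We always take $x$ at least $10\iota$ plus the logarithm of the number of functions involved. A union bound over the indices then shows that Lemmas 2–4 hold for all $t\le N$ and $h<H$ on one event of probability at least $1-e^{-2\iota}$. By the Azuma–Hoeffding inequality, we may include in this event that
$$\Big|\frac1m\sum_{i\le m}(R_i-V^{\pi_i})\Big|\le3\sqrt{\iota/m}\qquad(m\le N).\tag{5}$$
We call it the *good event*. The constants in Lemmas 2–4 do not depend on $c_1$ or $c_2$.

Let $\mathcal U$ consist of $\mathcal G_D$, all ends $f$ of chains, their backups $P_hV_{h+1}[f]$, and the functions $P_hv$ with $v\in\mathcal V_{h+1,k}$ and $k\le K$. Let $\mathcal W=\mathcal U-\mathcal U$.

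**Lemma 2.** *For any two of the seminorms $\|\cdot\|_{\rm tr}$, $\|\cdot\|_{\rm ho}$, $\|\cdot\|_{\rm pop}$, denoted $\|\cdot\|$ and $\|\cdot\|'$, and for every $w\in\mathcal W$,*
$$\|w\|^2\le c\,(\|w\|')^2+c\,\iota\beta_t.$$

*Proof.* We first construct covers. Let $l\le K$. The end of a chain is within $5\cdot2^{-l}$ of its entry $w_l$, and the same holds for their backups. If $v\in\mathcal V_{h+1,k}$ with $k>l$, then $P_hv$ is within $5\cdot2^{-l}$ of $0$. The other elements of $\mathcal U$ number at most $e^{cd_l\iota}$. Also $\log|\mathcal U|\le cd_K\iota$. So for every $l\ge0$, the set $\mathcal W$ has a deterministic cover of radius $\theta_l=10\cdot2^{-l}$ and log-cardinality at most $c\iota\,d_{\min(l,K)}$.

The two seminorms are the $L^2$ norms of measures $\mu$ and $\mu'$, each of mass $t-1$. For adapted indicators $X_i$ with conditional means $p_i$, the process $\exp(\lambda\sum X_i-(e^\lambda-1)\sum p_i)$ is a supermartingale. Apply this with $\lambda=\pm1$ to the training and holdout points. For a fixed set $E$, it gives $\mu(E)\le c\mu'(E)+cx$ with probability at least $1-4e^{-x}$.

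Use this for the sets $\{|w'|>2\theta_l\}$, where $w'$ ranges over the $l$-th cover and $l\le\bar l=\lceil\log_2N\rceil$. If $\|w-w'\|_\infty\le\theta_l$, then
$$\{|w|>3\theta_l\}\subseteq\{|w'|>2\theta_l\}\subseteq\{|w|>\theta_l\}.$$
Hence, for all $w\in\mathcal W$ and $l\le\bar l$,
$$\mu(|w|>3\theta_l)\le c\,\mu'(|w|>\theta_l)+c\iota\,d_{\min(l,K)}.$$
Multiply by $\theta_l^2$ and sum over $l$. Since $|w|\le4$, we have pointwise
$$w^2\le36\sum_{l\le\bar l}\theta_l^2\mathbf 1\{|w|>3\theta_l\}+9\theta_{\bar l}^2,\qquad\sum_l\theta_l^2\mathbf 1\{|w|>\theta_l\}\le2w^2.$$
Finally, $t\theta_{\bar l}^2\le c$ and $\sum_l4^{-l}d_{\min(l,K)}\le2\beta_t$. ∎

**Lemma 3.** *For every $k\le K$ and $v\in\mathcal V_{h+1,k}$,*
$$\|\hat u_h(v)-P_hv\|_{\rm tr}^2\le c\,t\,\epsilon(D)^2+c\,\iota\beta_t.$$

*Proof.* Choose $u^*\in\mathcal G_D$ within $\epsilon(D)+1/N$ of $P_hv$. The variables $\xi_i=v(s_{i,h+1})-P_hv(z_{i,h})$ are conditionally centered and range over an interval of length at most $10\cdot2^{-k}$. For fixed $u\in\mathcal G_D$, Hoeffding's lemma and the exponential supermartingale with parameter $4^k/100$ give
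$$\sum_{i<t}(u-u^*)(z_{i,h})\,\xi_i\le\tfrac18\|u-u^*\|_{\rm tr}^2+100\cdot4^{-k}x$$
with probability at least $1-e^{-x}$. Taking $x=cd_k\iota$ covers all $u$ and $v$, and then $4^{-k}x\le c\iota\beta_t$. By the definition of $\hat u=\hat u_h(v)$,
$$\|\hat u-P_hv\|_{\rm tr}^2\le\|u^*-P_hv\|_{\rm tr}^2+\tfrac14\|\hat u-u^*\|_{\rm tr}^2+c\iota\beta_t.$$
The middle term is at most $\frac12\|\hat u-P_hv\|_{\rm tr}^2+\frac12\|u^*-P_hv\|_{\rm tr}^2$. Rearranging proves the claim. ∎

**Lemma 4.** *Let $k\le K\le j\le\bar K$ and $v\in\mathcal V_{h+1,k}$, and put $g=P_hv-\hat u_h(v)$. Then*
$$|e^\top G_je-g^\top G_jg|\le\tfrac14\|g\|_{\rm ho}^2+c\,\iota^3\,4^jD.$$

*Proof.* Condition on all training episodes and on $(z'_{i,h})_{i<t}$. Then $g$ and $G_j$ are fixed. Moreover $e=g+\xi$, where the coordinates of $\xi$ are independent, centered and bounded by $b=10\cdot2^{-k}$.

Since $G_j$ has zero diagonal, $\mathbb E\,\xi^\top G_j\xi=0$. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) and Hoeffding's inequality give, with probability at least $1-4e^{-x}$,
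$$|\xi^\top G_j\xi|\le cb^2\big(\|G_j\|_F\sqrt x+\|G_j\|_{\rm op}\,x\big),\qquad|g^\top G_j\xi|\le cb\,\|G_j\|_{\rm op}\|g\|_{\rm ho}\sqrt x.$$
Take $x=cd_k\iota$, which covers all $v$. Then
$$b^2\sqrt x\le c\sqrt{D\iota},\qquad b^2x\le c\iota\,4^jD.$$
The first of these bounds is where the growth rate $d_k=16^kD$, and hence the exponent $1/4$, is needed.

By Lemma 1, $|\xi^\top G_j\xi|\le c\iota^24^jD$. Likewise,
$$2|g^\top G_j\xi|\le c\|g\|_{\rm ho}\sqrt{\iota^34^jD}\le\tfrac14\|g\|_{\rm ho}^2+c\iota^34^jD.\qquad∎$$

### A.3 What the test guarantees

Put $E_t=\beta_t+\sqrt{Dd_*}+td_*/N$.

**Lemma 5.** *For a large enough absolute constant $c_1$, the following hold on the good event.*

*(i) If $D\ge d_*$, the test never rejects.*

*(ii) If the test does not reject in round $t$, then for every $h<H$ and every chain $\mathbf w$ with end $f$,*
$$\|\widehat P_h\mathbf w-P_hV_{h+1}[f]\|_{\rm tr}^2\le c\,\iota^5E_t.$$

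*Proof.* Let $v$ be an increment, and put $g=P_hv-\hat u_h(v)\in\mathcal W$.

(i) We have $t\epsilon(D)^2\le N\epsilon(d_*)^2\le D\le\beta_t$. Lemmas 3 and 2 give $\|g\|_{\rm ho}^2\le c\iota\beta_t$. By Lemmas 1 and 4,
$$e^\top G_je\le(\iota+\tfrac14)\|g\|_{\rm ho}^2+c\iota^34^jD\le c\iota^34^jD.$$
Take $c_1$ to be this last constant.

(ii) Let $j$ be the least integer with $j\ge K$ and $d_j\ge d_*$. Then $j\le\bar K$ and $4^jD\le\beta_t+4\sqrt{Dd_*}$. Also $\epsilon(d_j)^2\le d_*/N$. Since (2) fails, Lemmas 1 and 4 give
$$\|g\|_{\rm ho}^2\le\tfrac12\|g\|_{\rm ho}^2+c\iota^3E_t.$$
By Lemma 2, $\|g\|_{\rm tr}^2\le c\iota^3E_t$. Apply the triangle inequality over the $K+1\le\iota$ increments of $\mathbf w$. ∎

### A.4 From confidence balls to regret

The next lemma is the coverability argument of Xie et al. (2023).

**Lemma 6.** *Fix $h<H$ and $n\le N$, and let $g_1,\dots,g_n$ be functions bounded by $3$. Then*
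$$\sum_{t\le n}\int|g_t|\,d\rho_h^{\pi_t}\le6C+\Big(2C\iota\sum_{t\le n}\sum_{i<t}\int g_t^2\,d\rho_h^{\pi_i}\Big)^{1/2}.$$

*Proof.* Let $p_t\le C$ be the density of $\rho_h^{\pi_t}$ with respect to $\nu_h$, and let $q_t=\sum_{i<t}p_i$. At each point, the rounds with $q_t<C$ have $\sum p_t\le2C$. They contribute at most $6C$.

In the other rounds $p_t/q_t\le1$, so $p_t^2/q_t\le2C\log(q_{t+1}/q_t)$. These terms sum to at most $2C\log N$. Apply the Cauchy–Schwarz inequality to $p_t|g_t|=(p_t/\sqrt{q_t})(\sqrt{q_t}\,|g_t|)$. ∎

Now consider a phase with $D<2d_*$, on its good event. All rounds below are rounds that are actually played, so the test has not rejected in them. Let
$$t_0=\big\lfloor N\sqrt{D/d_*}\big\rfloor\ge\tfrac12N\sqrt{D/d_*},\qquad\eta=2\sqrt{d_*/N}.$$
For $t\le t_0$ we have $\beta_t\ge\sqrt{Dd_*}\ge td_*/N$. Thus $d_K\ge d_*$ and $E_t\le3\beta_t$ in these rounds. In all rounds, $E_t\le\beta_t+3d_*$. Also $\sum_{t\le N}\beta_t\le4DN\iota$.

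**Step 1: optimism until round $t_0$.** Let $f_h^*=P_hV_{h+1}^*$ for $h<H$ and $f_H^*=0$, so that $V_h^*=V_h[f_h^*]$. Fix $t\le t_0$. For $h<H$ and $k\le K$, choose $w_{h,k}\in\mathcal G_{d_k}$ within $\epsilon(d_k)+1/N$ of $f_h^*$. By (1) and $1/N\le2^{-K}$, these functions form a chain $\mathbf w_h$. Put $\mathbf w_H=0$.

Since $d_K\ge d_*$, the ends satisfy $\|f_h-f_h^*\|_\infty\le\eta$. Hence
$$\|f_h-P_hV_{h+1}[f_{h+1}]\|_{\rm tr}^2\le4t\eta^2\le16\beta_t.$$
By Lemma 5(ii), this tuple lies in $B_t$ if $c_2$ is a large enough absolute constant. Therefore
$$\overline V_t\ge V^*-\eta\qquad(t\le t_0).\tag{6}$$

**Step 2: the value of the played policy.** In an optimistic round, let $(f_h)$ be the ends of the chosen tuple, and put $g_{t,h}=f_h-P_hV_{h+1}[f_{h+1}]$. In a replay round put $g_{t,h}=0$. Define
$$b_t=\sum_{h<H}\int|g_{t,h}|\,d\rho_h^{\pi_t}.$$

Clipping is 1-Lipschitz and $V_h^{\pi_t}\in[0,1]$. So in an optimistic round, with $z=(s,\pi_{t,h}(s))$,
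$$\big|V_h[f_h]-V_h^{\pi_t}\big|(s)\le|g_{t,h}(z)|+P_h\big|V_{h+1}[f_{h+1}]-V_{h+1}^{\pi_t}\big|(z).$$
The difference vanishes at stage $H$, so $V^{\pi_t}\ge\overline V_t-b_t$. In a replay round, (5) gives $V^{\pi_t}\ge\underline V_t$. In both cases,
$$V^{\pi_t}\ge\max\{\overline V_t,\underline V_t\}-b_t.\tag{7}$$

By (3) and Lemma 5(ii), $\|g_{t,h}\|_{\rm tr}^2\le c\iota^5E_t$. Since $g_{t,h}\in\mathcal W$, Lemma 2 gives the same bound for $\|g_{t,h}\|_{\rm pop}^2$. Lemma 6 and $C\le N$ now yield
$$\sum_{t\le t_0}b_t\le cH\iota^{7/2}\sqrt{CDN},\qquad\sum_tb_t\le cH\iota^{7/2}\sqrt{Cd_*N}.\tag{8}$$

**Step 3: the rounds after $t_0$.** Let $t>t_0$, so that $t_0<N$. Take $m=t_0$ in (4), and use (5)–(8):
$$V^*-\underline V_t\le\eta+\frac1{t_0}\sum_{i\le t_0}b_i+6\sqrt{\frac\iota{t_0}}\le\eta+\frac{cH\iota^{7/2}\sqrt{CDN}}{t_0}\le cH\iota^{7/2}\sqrt{\frac{Cd_*}{N}}.\tag{9}$$

**Step 4: summation.** By (6), (7) and (9), every round satisfies
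$$V^*-V^{\pi_t}\le b_t+cH\iota^{7/2}\sqrt{Cd_*/N}.$$
A round has two episodes. By (8), the regret of the phase is at most $cH\iota^{7/2}\sqrt{Cd_*N}$.

There are at most $2\iota$ phases with $D<2d_*$. On their good events, Lemma 5(i) shows that no other phase occurs. One of these events fails with probability at most $2\iota e^{-2\iota}\le1/N$, which adds at most $1$ to the expected regret. Summing over phases and undoing the scaling by $H$ proves the first bound.

For any $d$, the integer $d'=\max\{d,D_0,\lceil N\epsilon(d)^2\rceil\}$ satisfies $N\epsilon(d')^2\le d'$. Hence $d_*\le d'$, which gives the second bound. ∎

## B PROOFS OF COROLLARIES 1 AND 2

**Proof of Corollary 1.** Let $n=\lfloor(d/|\mathcal A|)^{1/p}\rfloor$. Let $F_d$ consist of the functions that, for each action, are polynomials of degree less than $n$ in each state coordinate. If $n=0$, let $F_d=\{0\}$.

Jackson's theorem (Timan, 1963, Chapter 5) states that such polynomials approximate any $f\in C^\alpha([0,1]^p)$ uniformly within $c(\alpha,p)\|f\|_{C^\alpha}n^{-\alpha}$. Hence
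$$\epsilon(d)\le\min\big\{1,\ c'(|\mathcal A|/d)^{\alpha/p}\big\},$$
where $c'\ge1$ depends only on $\alpha$, $p$ and $L$.

Take $D_0=|\mathcal A|\lceil\iota\rceil$. Since $\alpha\ge p/4$, Assumption 2 holds when $\iota\ge c'^4$. In that case
$$d_*\le D_0+\big\lceil c'^2|\mathcal A|N^{p/(2\alpha+p)}\big\rceil,$$
and Theorem 1 gives the claim. Otherwise $N$ is bounded in terms of $c'$, and the trivial bound $NH$ suffices. ∎

**Proof of Corollary 2.** We use the theorem of Carl & Pajor (1988) in its dual form. For vectors $\phi_1,\dots,\phi_m$ in the unit ball of a Hilbert space and any $n\ge1$, there is a subspace of $\mathbb R^m$ of dimension at most $n$ whose $\ell_\infty$ distance to $(\langle f,\phi_i\rangle)_{i\le m}$ is at most $c\|f\|\sqrt{\log(2m)/n}$ for every $f$.

Below, $c'$ may depend on the quantities listed in the corollary. By Hölder continuity, we can partition $\mathcal S\times\mathcal A$ into a number of cells polynomial in $n$, on each of which the feature map varies by at most $n^{-1/2}$. Apply the theorem to one point of each cell, and extend the resulting vectors as piecewise constant functions. This gives a space $Y_n$ of dimension at most $n$ that approximates each $f\in\mathcal H_1$ uniformly within $c'\|f\|_{\mathcal H_1}\sqrt{\log(2n)/n}$.

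The operator $\mathcal L$ on $\mathcal H_1$ is positive with trace at most $1$, so its $i$-th eigenvalue is at most $1/i$. Let $F_d$ be spanned by its first $\lfloor d/2\rfloor$ eigenfunctions and the spaces $Y_{2^l}$ with $2^l\le d/4$. These spaces are nested and $\dim F_d\le d$.

Let $\|V\|_\infty\le1$. After the leading eigenfunctions are removed from $P_hV=\mathcal L^\theta g$, the remainder has RKHS norm at most $R(2/d)^\theta$. Approximating the remainder in the largest available $Y_{2^l}$ gives
$$\epsilon(d)\le c'd^{-\theta-1/2}\sqrt{\log(2d)}.$$
For $d<4$ this holds because $\epsilon(d)\le1$. So Assumption 2 holds for all large $N$, and $d_*=\tilde{\mathcal O}(N^{1/(2\theta+2)})$. Apply Theorem 1, and absorb small $N$ into the constant. ∎

## C PROOF OF THEOREM 2

**The instances.** Divide $[0,1]^p$ into $d=J^p$ equal cubes with centers $x_1,\dots,x_d$. Let $\varphi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside the $i$-th cube, with $\varphi_i(x_i)=1$. For $\sigma\in\{-1,0,1\}^d$ put
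$$g=\Delta\sum_i\sigma_i\varphi_i,\qquad\Delta=c_0J^{-\alpha}.$$
For a small constant $c_0=c_0(\alpha,p)$, we have $\|g\|_{C^\alpha}\le1/4$.

The actions are $\pm1$. At stage 1, action $+1$ ("go") leads to a state drawn from a distribution $q$ on the centers. Action $-1$ ("stay") earns $\Delta/10$ and leads to the origin, where $g=0$. At stage 2, action $a$ in state $s$ leads to a fixed good state with probability $1/2+ag(s)$, and otherwise to a fixed bad state. At stage 3 the good state earns $1$. All other rewards are zero.

These MDPs have coverability at most $4$. Their backups have $C^\alpha$ norm at most $(1+2\|g\|_{C^\alpha})\|V\|_\infty$, so they lie in $\mathcal P(\alpha,2,4)$. If $g=0$, they lie in $\mathcal P(\alpha',2,4)$ for every $\alpha'$.

We can generate the "go" episodes from an i.i.d. stream $(X_l,Y_l)$, where $X_l\sim q$, $Y_l\in\{\pm1\}$ and $\Pr(Y_l=1\mid X_l)=1/2+g(X_l)$. In the $l$-th such episode, the agent sees $X_l$, plays $a$, and reaches the good state exactly when $aY_l=1$.

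**Part (a).** Modify the instance so that both first actions act as "go". Let $q$ be uniform, let $\sigma$ be uniform on $\{\pm1\}^d$, and take $J=\lceil N^{1/(2\alpha+p)}\rceil$.

Flipping one sign changes the law of the history by at most $cN\Delta^2/d\le cc_0^2$ in relative entropy. For small $c_0$, Pinsker's inequality bounds the total variation by $1/2$. So in every episode the second action is wrong with probability at least $1/4$, on average over $\sigma$. A wrong action costs $2\Delta$. The average regret is therefore at least $N\Delta/2\ge c(\alpha,p)N^{1-\gamma}$.

**Part (b).** Since $\alpha<p/4$, we have $\gamma<1/6$. Fix $\kappa\in(0,1)$ with $(1-\kappa)(2/3-\gamma)>1/2$. Set
$$J=\big\lceil N^{(1-\kappa)/(2\alpha+p)}\big\rceil,\qquad n=c_3\,d^{2/3}\Delta^{-4/3},\qquad\lambda=n/d,$$
where $c_3$ is a small absolute constant. Then $n\asymp N^{2(1-\kappa)/3}$ and $\lambda\asymp J^{-(p-4\alpha)/3}\to0$. We take $N$ so large that $\lambda\le1/4$ and $n\le N$.

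*Two priors.* Independently for each $i$, call cell $i$ *heavy* with probability $\lambda$ and *light* otherwise. Give heavy cells weight $1$ and light cells weight $\lambda$. Let $\Lambda\ge n$ be the total weight, and let $q$ be proportional to the weights.

Under the null prior, $\sigma=0$. Under the alternative prior, $\sigma_i=0$ on heavy cells, and $\sigma_i$ is an independent uniform sign on light cells. Write $\Pr_0$ and $\Pr_1$ for the two resulting laws.

*The priors are hard to distinguish.* Read a $\mathrm{Poisson}(\Lambda)$ number of terms of the stream. For each cell, record the numbers $(m_+,m_-)$ of labels $+1$ and $-1$. Under either prior these pairs are i.i.d. across cells. Call their laws $Q_0$ and $Q_1$, and put $m=m_++m_-$. The heavy case alone gives
$$Q_0(m_+,m_-)\ge\lambda\,\frac{e^{-1}2^{-m}}{m_+!\,m_-!}.$$
Only the light case differs between the priors, so
$$|Q_1-Q_0|(m_+,m_-)\le\frac{(\lambda/2)^m}{m_+!\,m_-!}\,\Big|\mathbb E_{\zeta}(1+2\Delta\zeta)^{m_+}(1-2\Delta\zeta)^{m_-}-1\Big|,$$
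where $\zeta$ is a uniform sign. Expand the product. The odd powers of $\zeta$ average to zero. Thus the last factor vanishes for $m\le1$, and it is at most $4\Delta^22^m$ otherwise. Using $\sum_{m_++m_-=m}1/(m_+!\,m_-!)=2^m/m!$, we obtain
$$\chi^2(Q_1\|Q_0)\le\frac{16e\,\Delta^4}{\lambda}\sum_{m\ge2}\frac{(4\lambda^2)^m}{m!}\le c\,\Delta^4\lambda^3.$$

Since $d\Delta^4\lambda^3=c_3^3$, the $\chi^2$ divergence between the two laws of all counts is at most $e^{cc_3^3}-1$. Choose $c_3$ so that their total variation distance is at most $1/20$.

Given the counts, the terms read are in uniformly random order under both priors. Since $\Lambda\ge n\to\infty$, at least $n/2$ terms are read with probability $1-o(1)$. Hence, for large $N$, the two laws of the first $\lfloor n/2\rfloor$ terms of the stream are within $1/10$ in total variation.

*Regret.* Let $\mathcal E$ be the event that the agent plays "go" at most $\lfloor n/2\rfloor$ times. This event is determined by those terms and by independent randomness that has the same law under both priors. Thus $|\Pr_0(\mathcal E)-\Pr_1(\mathcal E)|\le1/10$.

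Suppose $\Pr_0(\mathcal E)\le1/2$. Under the null, each "go" costs $\Delta/10$. So some null instance has regret at least
$$n\Delta/40\asymp N^{(1-\kappa)(2/3-\gamma)}.$$

Otherwise $\Pr_1(\mathcal E)\ge2/5$. With probability $1-o(1)$ there are at most $2n\le d/2$ heavy cells. The light cells then have total weight at least $n/2$, and hence $q$-mass at least $1/5$. In that case "go" followed by the best action has value at least $1/2+\Delta/5$, so each "stay" costs at least $\Delta/10$. On $\mathcal E$ the agent stays at least $N/2$ times. For large $N$, both events hold with probability at least $1/3$. So some alternative instance has regret at least
$$N\Delta/60\asymp N^{1-\gamma+\kappa\gamma}.$$

Any positive $\tau<\min\{\kappa\gamma,\ (1-\kappa)(2/3-\gamma)-1/2\}$ completes the proof. ∎
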